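\documentclass{article}

\usepackage{a4wide}
\usepackage{amsthm,amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Len}{\mathcal{L}}
\newcommand{\Ar}{\mathcal{A}}

\begin{document}

\title{Regular Polygons as Nonsmooth Solutions\\
of the Classical Isoperimetric Problem with Time Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the shortest closed plane curves of prescribed area when
the area is computed with a time delay $\tau$. For a time interval of
length $T>3\tau$ and a constant history, the solutions are exactly the
regular polygons with $\lceil T/\tau\rceil$ sides, described with a
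rest of at least $\tau$ between consecutive sides. The sharp
isoperimetric constant is found for every delay, also under periodic
boundary conditions. The Betke--Weil inequality for mixed areas, with
its equality case, is the special case of a convex curve delayed by
half a period.
\end{abstract}


\section{Introduction}

The isoperimetric inequality is one of the oldest results of the
calculus of variations. It says that a closed plane curve $q$ of length
$\Len$ and signed area $\Ar=\frac12\int q\times\dot q\,dt$ satisfies
$\Len^2\ge4\pi|\Ar|$, with equality only for circles. Variational
problems with integral constraints are named after it. Variational
problems with delayed arguments have also long been studied
\cite{Hughes}, and their symmetries are treated in \cite{DKM,FOT,FT}.
The two subjects meet in \cite{FLBP} and in the paper of Frederico and
Lazo \cite{FL}, which give Euler--Lagrange, DuBois--Reymond and Noether
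type conditions for nonsmooth extremals of isoperimetric problems with
time delay. To our knowledge, nobody has asked what becomes of the
original isoperimetric problem in that setting: which closed curve is
the shortest among those with a given \emph{delayed area}
\[
\Ar^\tau[q]=\frac12\int_0^T q(t-\tau)\times\dot q(t)\,dt\ ?
\]
The delayed area depends on the parametrization, so the timing of the
motion is now part of the unknown.

We answer this question for every delay. The solution is never a
circle. If $q$ has a constant history and $N=\lceil T/\tau\rceil\ge4$,
then
\[
\Len[q]^2\ \ge\ 4N\tan\frac{\pi}{N}\;\bigl|\Ar^\tau[q]\bigr|,
\]
and equality forces $q$ to be a regular $N$-gon, although neither
functional prefers any direction. Periodic curves behave in the same
way for delays below a quarter of the period. For larger delays a square
and then a triangle take over, both described in the opposite sense.

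The closest earlier result comes from convex geometry. Betke and Weil
\cite{BW} proved that the perimeter of a plane convex domain $D$ and its
mixed area with $-D$ satisfy $\Len^2\ge6\sqrt3\,V(D,-D)$. They
conjectured that only equilateral triangles give equality. Bartha,
Bencs, B\"or\"oczky and Hug \cite{BBBH} confirmed this by means of a
stability estimate whose proof uses validated numerics. We extend the
inequality and its equality case to arbitrary closed curves and
arbitrary delays, with the best constant for each delay and without
computer assistance. We do not prove a stability estimate. Two other
inequalities with a shifted argument are related to ours. The
autocorrelation bound of Boas and Kac \cite{BK} also has a constant that
depends on $\lceil T/\tau\rceil$. In the chord inequalities of
\cite{EHL} the speed is fixed, and the circle is optimal.

Our method of shifting weights until one of them vanishes is that of
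Motzkin and Straus \cite{MS}. Haim-Kislev \cite{HK} merges parallel
velocities of a loop in a similar way. The difficulty here is that the
curve must stay closed, which rules out the usual shift between two
weights unless their directions agree.

Section~\ref{sec:prelim} states the problems. In
Section~\ref{sec:finite} we reduce them to motions that take place at
finitely many instants, and classify the optimal ones
(Theorem~\ref{thm:class}). Section~\ref{sec:main} contains the sharp
inequality (Theorem~\ref{thm:main}) and the solution of both problems
(Corollaries~\ref{cor:interval} and~\ref{cor:periodic}). Examples,
including Dido's problem with delay, follow in Section~\ref{sec:ex}.


\section{Preliminaries}
\label{sec:prelim}

We identify the plane with $\mathbb C$ and write
$x\times y=\operatorname{Im}(\bar xy)=\langle ix,y\rangle$. All curves
are absolutely continuous, and $\Len[q]=\int_0^T|\dot q|\,dt$.

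\begin{problem}[The classical isoperimetric problem with time delay]
\label{pb:interval}
Given $0<\tau<T$ and $l>0$, minimize $\Len[q]$ subject to
$\Ar^\tau[q]=l$ and to the boundary conditions
\[
q(t)=0\ \text{ for } t\in[-\tau,0],\qquad q(T)=0 .
\]
\end{problem}

\begin{problem}[The periodic problem]
\label{pb:periodic}
Given $\tau$ and $l>0$, and with $T=1$, minimize $\Len[q]$ subject to
$\Ar^\tau[q]=l$ among curves defined on $\T=\mathbb R/\mathbb Z$.
\end{problem}

For periodic curves, integration by parts shows that $\Ar^\tau$ is even
in $\tau$. It is also $1$-periodic in $\tau$, so we take
$0<\tau\le\frac12$. The restriction to $l>0$ is harmless, since a
reflection of the plane changes the sign of $\Ar^\tau$.

\begin{remark}
\label{rem:FL}
Problem~\ref{pb:interval} has the form considered in \cite{FL}, with
augmented Lagrangian
$F=|\dot q(t)|-\frac\lambda2\,q(t-\tau)\times\dot q(t)$. The
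DuBois--Reymond and Noether theorems of \cite{FL} assume that
$\partial_4F(t+\tau)\cdot\dot q(t)+\partial_5F(t+\tau)\cdot\ddot q(t)=0$,
where $\partial_4$ and $\partial_5$ refer to the delayed position and
velocity. For $\lambda\neq0$ this hypothesis reads
\begin{equation}
\label{eq:FL}
\dot q(t)\times\dot q(t+\tau)=0 .
\end{equation}
We shall see that every solution satisfies \eqref{eq:FL}. Since $F$ is
not differentiable at $\dot q=0$, we do not use the necessary conditions
of \cite{FL}.
\end{remark}

\begin{definition}
Let $U\subset\T$ be open. A \emph{$U$-loop} is a curve
$q:\T\to\mathbb C$ with $\dot q=0$ almost everywhere outside $U$.
\end{definition}

Problem~\ref{pb:periodic} concerns $\T$-loops. In
Problem~\ref{pb:interval} we may rescale time so that $T+\tau<\frac12$,
and extend $q$ by zero. The curves that satisfy the boundary conditions
then become the $(0,T)$-loops, with the same length and delayed area.

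For a regular $n$-gon, the ratio of the area to the squared perimeter is
\[
c_n=\frac1{4n}\cot\frac\pi n .
\]
These numbers increase strictly to $\frac1{4\pi}$. We have
$c_3=\frac{\sqrt3}{36}$, $c_4=\frac1{16}$ and $2c_3>\frac1{4\pi}$.

We shall use the following quadrature theorem.

\begin{theorem}[Richter \cite{Richter}; see also \cite{BT}]
\label{thm:richter}
Let $\mu$ be a finite measure on a measurable space $X$, and let
$f:X\to\mathbb R^d$ be integrable. There are finitely many points
$x_j\in X$ and weights $\mu_j>0$ such that
$\int f\,d\mu=\sum_j\mu_jf(x_j)$.
\end{theorem}


\section{The isoperimetric problem with time delay for motions at
finitely many instants}
\label{sec:finite}

\subsection{Configurations and patterns}

Let $\psi(x)=\frac12-\{x\}$, where $\{x\}$ is the fractional part, and
let $B(x)=\psi(x-\tau)+\psi(x+\tau)$. At the jump points we put
$B(\pm\tau)=0$. Then $B$ is an odd function on $\T$, and for $0\le x<1$
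\begin{equation}
\label{eq:B}
B(x)=1-2x+k(x),\qquad
k(x)=\begin{cases}
-1,& x<\tau,\\
0,&\tau<x<1-\tau,\\
1,&x>1-\tau .
\end{cases}
\end{equation}
Every loop satisfies
$q(t)=\text{const}+\int_\T\psi(t-s)\dot q(s)\,ds$. Substituting this in
$\Ar^\tau$ and antisymmetrizing, we get
\begin{equation}
\label{eq:kernel}
\Ar^\tau[q]=\frac14\iint_{\T^2}B(t-s)\,\dot q(s)\times\dot q(t)\,ds\,dt .
\end{equation}

A finite set $S\subset\T$ is \emph{generic} if no two of its points are
at distance exactly $\tau$. Two distinct points of $S$ are then
\emph{near} or \emph{far}, according as their distance is less or
greater than $\tau$. The \emph{gaps} of $S$ are the arcs into which it
divides $\T$. We write $B_{ab}=B(b-a)$.

\begin{definition}
A \emph{configuration} on $S$ is a family $e=(e_a)_{a\in S}$ of complex
numbers with $\sum_a e_a=0$. Its length and area are
\[
L(e)=\sum_a|e_a|,\qquad A(e)=\frac14\sum_{a,b}B_{ab}\,e_a\times e_b .
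\]
\end{definition}

\begin{lemma}[Loops and configurations]
\label{lem:reduction}
\leavevmode
\begin{enumerate}
\item[(a)] For every configuration $e$ on a generic subset of $U$ there
is a Lipschitz $U$-loop $q$ with $\Len[q]=L(e)$ and $\Ar^\tau[q]=A(e)$.
\item[(b)] Let $q$ be a nonconstant $U$-loop. Let $E\subset U$ be a
Borel set on which $u=\dot q/|\dot q|$ is defined, and outside which
$\dot q=0$ almost everywhere. For every finite Borel partition $(E_j)$
of $E$ there are a generic set $S\subset E$ and a configuration
$e_a=\mu_au(a)$ on $S$, with $\mu_a>0$, such that
\[
A(e)=\Ar^\tau[q],\qquad
\sum_{a\in S\cap E_j}\mu_a=\int_{E_j}|\dot q|\,dt\quad\text{for all }j .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\dot q=e_a/\varepsilon$ on $(a,a+\varepsilon)$ for $a\in S$,
and $\dot q=0$ elsewhere. Since $B$ is affine near each $b-a$, formula
\eqref{eq:kernel} gives $\Ar^\tau[q]=A(e)$ for small $\varepsilon$.

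(b) For a finite measure $\mu$ on $E$ put
$Q(\mu)=\frac14\iint B(t-s)\,u(s)\times u(t)\,d\mu(s)\,d\mu(t)$. Start
with $\mu=|\dot q|\,dt$. Divide $\T$ into finitely many arcs shorter
than $\tau$, and treat them in turn. On such an arc $W$ we have
$B(t-s)=-2(t-s)$. Hence, if $\mu$ is kept fixed outside $W$, then $Q$
depends only on the integrals over $W$ of the bounded functions
\[
u(t),\qquad t\,u(t),\qquad
\int_{E\setminus W}B(t-s)\,u(s)\times u(t)\,d\mu(s).
\]
Remove from $E\cap W$ the finitely many points at distance $\tau$ from
an atom already chosen. By Theorem~\ref{thm:richter} we can replace
$\mu|_W$ by finitely many atoms in the remaining set, preserving these
integrals and the mass of each $E_j\cap W$. The quantities $Q(\mu)$,
$\mu(E_j)$ and $\int u\,d\mu=0$ do not change. After the last arc, the
atoms give the required configuration.
\end{proof}

The area of a configuration is governed by the alternating function
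\[
\omega(a,b,c)=B_{ab}+B_{bc}+B_{ca}.
\]
Indeed, for any $o\in S$ and any four points labelled $1,2,3,4$,
\begin{gather}
A(e)=\frac14\sum_{a,b}\omega(o,a,b)\,e_a\times e_b,\label{eq:base}\\
\omega(1,2,3)+\omega(1,3,4)=\omega(1,2,4)+\omega(2,3,4).\label{eq:cocycle}
\end{gather}
If $a,b,c$ are in positive cyclic order, with gaps of lengths
$g_1,g_2,g_3$, then \eqref{eq:B} gives
$\omega(a,b,c)=1+k(g_1)+k(g_2)+k(g_3)$. Thus
\begin{equation}
\label{eq:table}
\omega(a,b,c)=\begin{cases}
0&\text{if the triple lies in an arc shorter than }\tau,\\
1-(\text{number of near pairs})&\text{otherwise.}
\end{cases}
\end{equation}
The value $-2$ occurs when all three gaps are shorter than $\tau$. We
call such a triple \emph{surrounding}.

\begin{definition}
A \emph{pattern} is a generic set of $n\ge3$ points such that $\omega$
has the same value $\kappa\ne0$ on all its positively ordered triples.
Its \emph{value} is $|\kappa|c_n$. A nonzero configuration on a pattern
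is \emph{regular} if each $e_a$ is the preceding one rotated by
$\operatorname{sgn}(\kappa)\,2\pi/n$.
\end{definition}

By \eqref{eq:base}, on a pattern $A(e)$ is $\kappa$ times the signed
area of the polygon with successive sides $e_a$. So for a regular
configuration, $A/L^2$ is the value of the pattern. There are four types
of patterns:
\[
\begin{array}{c|l|c|c}
\text{type}&\text{description}&\kappa&\text{value}\\ \hline
\text{I}& n\ge3\text{ pairwise far points}&1&c_n\\
\text{II}&\text{three points with exactly two near pairs}&-1&c_3\\
\text{III}&\text{four points, all gaps shorter than $\tau$, opposite points far}&-1&c_4\\
\text{IV}&\text{a surrounding triple}&-2&2c_3
\end{array}
\]
To see that the list is complete, note that in a set without three
pairwise near points, every near pair bounds a gap shorter than $\tau$.
This applies when $\kappa=-1$. It leaves only types II and III, since
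for $n\ge5$ the first, second and fourth points would contain at most
one near pair. If $\kappa=-2$ and $n\ge4$, both arcs between the first
and the third point would be shorter than $\tau\le\frac12$, which is
impossible.


\subsection{Euler--Lagrange conditions and null variations}

In this subsection $(B_{ab})$ may be any real skew-symmetric matrix on a
finite set $S$. Points with $e_a=0$ are discarded from $S$, and we write
$e_a=\mu_au_a$ with $\mu_a>0$ and $|u_a|=1$. The $u_a$ are the
\emph{directions} of $e$.

\begin{definition}
A configuration $e$ is \emph{maximal} if $A(e)>0$ and $e$ maximizes
$A/L^2$ among the nonzero configurations on its support $S$. A
\emph{null variation} of $e$ is a nonzero configuration $w_a=f_au_a$
with $f_a\in\mathbb R$, $\sum_af_a=0$ and $A(w)=0$. A maximal
configuration without null variations is \emph{reduced}. Distinct points
$a,b$ are \emph{twins} if $\omega(a,b,x)=0$ for all $x\in S$.
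\end{definition}

\begin{lemma}[Necessary conditions]
\label{lem:EL}
Let $e$ be maximal. Put $r=2A(e)/L(e)$ and
$m_b=\frac12\sum_xB_{xb}e_x$.
\begin{enumerate}
\item[(a)] For all $a,b\in S$,
\begin{equation}
\label{eq:EL}
\sum_x\omega(a,b,x)\,e_x=2(m_a-m_b)=2ir\,(u_b-u_a).
\end{equation}
\item[(b)] If $w$ is a null variation, then for some $s>0$ the
configuration $e'=e+sw$ is maximal and has smaller support. The length,
the area and the surviving directions are unchanged. Equation
\eqref{eq:EL} holds for $e'$ and all $a,b\in S$, including the removed
points with their old directions.
\item[(c)] If $e$ is reduced, then its directions are distinct, $S$
contains no twins, and there are no four points of $S$ on whose triples
$\omega$ vanishes identically.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Maximality gives $dA(e)w=r\,dL(e)w$ for every configuration $w$,
that is, $\sum_b\langle im_b-ru_b,w_b\rangle=0$. Hence $im_b-ru_b$ does
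not depend on $b$, which is the second equality. The first follows from
$B_{xa}-B_{xb}=\omega(a,b,x)-B_{ab}$.

(b) Let $s$ be the first positive number at which some $\mu_a+sf_a$
vanishes. We have $dA(e)w=r\sum_af_a=0$ and $A(w)=0$. So $A$ and $L$ are
constant along $e+\sigma w$ for $0\le\sigma\le s$. These configurations
are therefore maximal, and we let $\sigma\uparrow s$ in \eqref{eq:EL}.

(c) If $u_a=u_b$, then $f_a=1$, $f_b=-1$ defines a null variation. Twins
have equal directions by \eqref{eq:EL}. On any four points, the three
real equations $\sum f_a=0$, $\sum f_au_a=0$ have a nonzero solution. If
$\omega$ vanishes on these points, then $A(w)=0$ by \eqref{eq:base},
with $o$ chosen among them.
\end{proof}

The next lemma disposes of most of the small sets that
Lemma~\ref{lem:EL}(c) does not exclude.

\begin{definition}
A \emph{strip} is a sequence of three or four distinct points of $S$
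with the following property. Among the triples of $S$ that contain two
consecutive terms, those with $\omega\ne0$ are exactly the triples of
three consecutive terms.
\end{definition}

\begin{lemma}
\label{lem:strip}
If a maximal configuration has distinct directions and its support $S$
contains a strip, then $|S|=3$.
\end{lemma}

\begin{proof}
Label the strip $1,2,3$ or $1,2,3,4$. In the second case
$\omega(2,3,4)=\omega(1,2,3)$ by \eqref{eq:cocycle}. Reversing the strip
if necessary, and rescaling $B$ and $e$, we may assume that
$\omega(1,2,3)=-1$ and $r=1$. Comparison with an equilateral triangle on
$\{1,2,3\}$ gives $1/(2L)=A/L^2\ge c_3$, that is,
\begin{equation}
\label{eq:budget}
L\le6\sqrt3 .
\end{equation}
We shall use the fact that if $v\ne v'$ and $u$ are unit vectors and
$i(v-v')$ is parallel to $u$, then $vv'=u^2$.

Suppose that the strip has three terms. Equation \eqref{eq:EL} gives
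$e_3=2i(u_1-u_2)$ and $e_1=2i(u_2-u_3)$. Hence $u_1u_2=u_3^2$ and
$u_2u_3=u_1^2$, so $u_1,u_2,u_3$ are the vertices of an equilateral
triangle. It follows that $|e_1|=|e_3|=|e_1+e_3|=2\sqrt3$. The other
$e_x$ have sum $-(e_1+e_3)$, and by \eqref{eq:budget} their total length
is at most $2\sqrt3$. So they all have the same direction, and there is
only one of them.

Suppose that the strip has four terms. Now \eqref{eq:EL} gives
\begin{equation}
\label{eq:four}
e_3=2i(u_1-u_2),\qquad e_1+e_4=2i(u_2-u_3),\qquad e_2=2i(u_3-u_4).
\end{equation}
After a rotation, $u_2=e^{i\gamma}$ and $u_3=e^{-i\gamma}$ with
$|\gamma|\le\pi/2$. From $u_1u_2=u_3^2$ and $u_3u_4=u_2^2$ we get
$u_1=e^{-3i\gamma}$ and $u_4=e^{3i\gamma}$. Then \eqref{eq:four} yields
\[
\mu_2=\mu_3=4\sin2\gamma,\qquad
(\mu_1+\mu_4)\cos3\gamma=-4\sin\gamma,\qquad
e_1+e_2+e_3+e_4=4\sin3\gamma .
\]
In particular $\pi/6<\gamma<\pi/2$. Put $y=2\cos\gamma\in(0,\sqrt3)$.
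Since $u_1\ne u_4$, we have $y\ne1$. The remaining $e_x$ must close the
configuration, so
\[
L\ \ge\ 8\sin2\gamma+\frac{4\sin\gamma}{|\cos3\gamma|}+4|\sin3\gamma|
=2\sqrt{4-y^2}\,\Bigl(2y+\frac2{3y-y^3}+|y^2-1|\Bigr).
\]
From $0<3y-y^3=2-(1-y)^2(2+y)\le2$ we obtain
\[
\frac2{3y-y^3}=1+\frac{(1-y)^2(2+y)}{3y-y^3}\ge1+(1-y)^2 .
\]
If $y<1$, the expression in parentheses is therefore at least $3$, and
$L\ge6\sqrt{4-y^2}>6\sqrt3$. If $1<y<\sqrt3$, it is at least
$2y+y^2>3y$, and $L>6\sqrt{y^2(4-y^2)}>6\sqrt3$. Both conclusions
contradict \eqref{eq:budget}.
\end{proof}


\subsection{Classification of maximal configurations}

We return to the matrix $B_{ab}=B(b-a)$ of a generic subset of $\T$.

\begin{theorem}
\label{thm:class}
Every maximal configuration with distinct directions is a regular
configuration on a pattern.
\end{theorem}

\begin{proof}
Let $e$ be such a configuration, with support $S$. Since $A(e)>0$, some
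triple of $S$ has $\omega\neq0$.

\medskip
\noindent\emph{Step 1. If $S$ is a pattern, then $e$ is regular.}
For consecutive points $a,b$, the left side of \eqref{eq:EL} is
$-\kappa(e_a+e_b)$. Hence
\[
(2r-i\kappa\mu_b)\,u_b=(2r+i\kappa\mu_a)\,u_a .
\]
Taking moduli, we see that all the $\mu_a$ have a common value $\mu$.
Thus $u_b=e^{i\alpha}u_a$, where $|\alpha|<\pi$ and
$\tan(\alpha/2)=\kappa\mu/(2r)$. Necessarily $|\alpha|=2\pi j/n$ for an
integer $0<j<n/2$, and then
\[
\frac A{L^2}=\frac r{2n\mu}=\frac{|\kappa|}{4n}\cot\frac{\pi j}n .
\]
Maximality forces $j=1$.

\medskip
\noindent\emph{Step 2. If $e$ is reduced and $S$ has no surrounding
triple, then $S$ is a pattern.}
Let $G$ be the graph of near pairs and $\bar G$ the graph of far pairs.
By \eqref{eq:table}, a triple has $\omega\ne0$ exactly when it contains
an even number of near pairs. So by Lemma~\ref{lem:EL}(c), no four
points induce in $G$ a complete graph ($K_4$), a triangle and an
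isolated vertex ($K_3+K_1$), or two disjoint edges ($2K_2$). Also, no
two points have the same neighbours in $\bar G$, because they would be
twins.

\smallskip
\emph{Case 1: $G$ has no triangle.}
Only consecutive points can be near. As there is no induced $2K_2$, the
graph $G$ is a $4$-cycle, a $5$-cycle, or a path with at most four
vertices together with isolated vertices.
\begin{itemize}
\item If $G$ has no edges, $S$ is of type I. If $G$ is a $4$-cycle, $S$
is of type III.
\item A path with two vertices consists of twins, which is excluded.
\item A path with three or four vertices is a strip. By
Lemma~\ref{lem:strip}, $|S|=3$, and $S$ is of type II.
\item The $5$-cycle $0,1,2,3,4$ contains the strip $(2,0,1,4)$, contrary
to Lemma~\ref{lem:strip}.
\end{itemize}
We now show that the other two cases cannot occur.

\smallskip
\emph{Case 2: both $G$ and $\bar G$ have a triangle.}
A triangle of $G$ consists of points $x,b,y$ lying in this order in an
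arc shorter than $\tau$. No further point lies between $x$ and $y$,
since there is no $K_4$. Every further point is near one of the three,
since there is no $K_3+K_1$. Hence $S\setminus\{b\}$ is covered by the
arcs $X=(x-\tau,x]$ and $Y=[y,y+\tau)$, and the points of each arc are
pairwise near. A triangle of $\bar G$ must therefore consist of $b$, a
point $a\in X$ and a point $c\in Y$. The cyclic order is $a,x,b,y,c$. A
point in the gap between two of the points $a,b,c$ is far from the
third. So the near pairs among these five points are
\[
ax,\quad xb,\quad xy,\quad by,\quad yc .
\]

Suppose that there is a sixth point $z$. By symmetry we may assume
$z\in X$. If $z$ lies between $a$ and $x$, then $\{a,z,x,c\}$ induces
$K_3+K_1$. Otherwise $z$ lies between $c$ and $a$, and is far from $b$.
It is also far from $y$: the arc from $z$ to $y$ contains $a$ and $b$,
and the arc from $y$ to $z$ is longer than $\tau$ because $z,x,y$ is not
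surrounding. Then $\{z,a,b,y\}$ induces $2K_2$. Hence
$S=\{a,x,b,y,c\}$. But now $(b,x,a,y)$ is a strip, contrary to
Lemma~\ref{lem:strip}.

\smallskip
\emph{Case 3: $G$ has a triangle and $\bar G$ has none.}
A triple now has $\omega\ne0$ exactly when it contains one far pair. A
vertex with three neighbours in $\bar G$ would give $K_3+K_1$ in $G$, so
the components of $\bar G$ are paths and cycles. As there are no twins,
$\bar G$ has at most one isolated vertex, and no component is a path
with three vertices or a $4$-cycle.

Suppose first that $\bar G$ has no induced $2K_2$. Then it has just one
nontrivial component, which is an edge, a path with four vertices or a
$5$-cycle. Since $G$ has a triangle, this component is not an edge, and
$\bar G$ has an isolated vertex $o$. The other points are near $o$, so
they split into two sets of pairwise near points, one on each side of
$o$. Thus $\bar G$ is bipartite, which excludes the $5$-cycle. For the
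path $1,2,3,4$, the sequence $(3,2,o,1)$ is a strip, contrary to
Lemma~\ref{lem:strip}.

Suppose now that $\bar G$ has an induced $2K_2$, and normalize $L(e)=1$.
Those four points form a pattern of type III, so $A(e)\ge\frac1{16}$. We
prove the opposite inequality. Put
$\beta_{ab}=\sum_o\mu_o\,\omega(o,a,b)$. This matrix is skew-symmetric,
and
\[
\sum_b\mu_b\beta_{ab}=0,\qquad
\omega(a,b,c)=\beta_{ab}+\beta_{bc}+\beta_{ca}.
\]
Let $M_{ab}=\sqrt{\mu_a\mu_b}\,\beta_{ab}$, and let $\xi$ be the unit
vector with entries $\sqrt{\mu_a}\,u_a$. Averaging \eqref{eq:base} over
$o$ gives $4A(e)=\operatorname{Im}(\xi^*M\xi)$. The nonzero singular
values of a real skew-symmetric matrix come in equal pairs. Therefore
\[
16A(e)^2\le\frac12\sum_{a,b}M_{ab}^2
=\frac16\sum_{a,b,c}\mu_a\mu_b\mu_c\,\omega(a,b,c)^2 .
\]
Let $d_a$ be the total weight of the points far from $a$. If $a$ and $b$
are far, no point is far from both, so the points near both have weight
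$1-d_a-d_b$. Hence
\[
16A(e)^2\le\sum_{\{a,b\}\text{ far}}\mu_a\mu_b\,(1-d_a-d_b)
=\sum_a\mu_a\,d_a\Bigl(\frac12-d_a\Bigr)\le\frac1{16}.
\]
Equality must hold, so $d_a=\frac14$ for all $a$. This excludes isolated
vertices. It also excludes path components $1,2,3,4,\dots$, for which
$d_3=\mu_2+\mu_4>d_1$. A component that is an edge has weight $\frac12$,
and a cycle of length $j\ge5$ has weight $j/8$. The total weight is $1$,
so $\bar G$ is $2K_2$ or an $8$-cycle. In the first case $G$ has no
triangle, and in the second it contains $K_4$. Both are contradictions.

\medskip
\noindent\emph{Step 3. If $e$ is reduced and $S$ has a surrounding
triple, then $|S|=3$.}
Here $\tau>\frac13$, and $A(e)\ge2c_3L(e)^2$ by maximality. By
Lemma~\ref{lem:EL}(c), no four points lie in an arc shorter than $\tau$.
So each gap of the surrounding triple contains at most one further
point. A point of the triple can be far only from the point in the
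opposite gap. Any cycle of far pairs would thus consist of the three
further points, but three points cannot be pairwise far when
$\tau>\frac13$. Hence there are signs $\sigma_a=\pm1$ with
$\sigma_a=-\sigma_b$ for all far pairs.

Put $B^\pm_{ab}=B_{ab}\mp\sigma_a$ for far pairs, and
$B^\pm_{ab}=B_{ab}$ otherwise. These matrices are skew-symmetric, and
their areas satisfy $A=\frac12(A^++A^-)$. We study $B^+$; the matrix
$B^-$ is obtained by changing the sign of $\sigma$.

Write $a\to b$ if the positive arc from $a$ to $b$ is shorter than
$\tau$, or if $a,b$ are far and $\sigma_a=1$. Each pair carries exactly
one arrow. Moreover,
\begin{equation}
\label{eq:round}
\text{if $a\to c$ and $b$ lies inside the positive arc from $a$ to $c$,
then $a\to b\to c$.}
\end{equation}
This is clear if $a,c$ are near. If they are far, both subarcs are
shorter than $1-\tau$. So each of them is shorter than $\tau$ or has far
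endpoints, and in the latter case we use $\sigma_a=1$ or $\sigma_c=-1$.

By \eqref{eq:round}, in a positively ordered triple $a,b,c$ at most one
of the arrows $a\to b$, $b\to c$, $c\to a$ fails. Call the triple
\emph{cyclic} if none fails. By \eqref{eq:B}, $\omega^+(a,b,c)=-2$ if it
is cyclic, and $\omega^+(a,b,c)=0$ otherwise. For four positively
ordered points, the two triples on one side of \eqref{eq:cocycle} cannot
both be cyclic, since they would require opposite arrows on their common
pair. Hence
\begin{equation}
\label{eq:two}
\text{any four points contain either no cyclic triple or exactly two.}
\end{equation}

Consider a configuration on a subset of $S$ that is reduced for $B^+$.
By \eqref{eq:round}, a point together with the targets of its arrows
contains no cyclic triple. By Lemma~\ref{lem:EL}(c), each point
therefore sends at most two arrows, so there are at most five points. If
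there are five, labelled $0,\dots,4$ in cyclic order, each sends arrows
to the next two. Then $(4,0,2,3)$ is a strip, contrary to
Lemma~\ref{lem:strip}. If there are four, \eqref{eq:two} gives two
cyclic triples, and the two points not common to both are twins. So the
support is a cyclic triple, and $A^+/L^2=2c_3$ as in Step~1.

By Lemma~\ref{lem:EL}(b), the maximum of $A^+/L^2$ over the
configurations on $S$ is attained at a reduced one. It thus equals
$2c_3$, and the same holds for $A^-$. Since $A(e)\ge2c_3L(e)^2$, the
configuration $e$ is maximal for $B^+$.

If $|S|>3$, apply null variations for $B^+$ to $e$ until a cyclic triple
$H$ remains, and let $j$ be a point removed at the last stage. By
\eqref{eq:two} there is $a\in H$ with $\omega^+(a,j,x)=0$ for all
$x\in H$. Lemma~\ref{lem:EL}(b) then gives $u_j=u_a$, a contradiction.

\medskip
\noindent\emph{Step 4. The configuration $e$ is reduced.}
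If not, apply null variations until a reduced configuration $e'$
remains, and let $j$ be a point removed at the last stage. By Steps
1--3, $e'$ is a regular configuration on a pattern $H$ with $n$ points.
The step function $p(t)=\sum_{x\in H}\psi(t-x)e'_x$ jumps by $e'_x$ at
$x$, so its values are the vertices of a regular $n$-gon. For
$t\in H\cup\{j\}$, the point
\[
m_t=\frac12\sum_{x\in H}B(t-x)\,e'_x=\frac{p(t-\tau)+p(t+\tau)}2
\]
is the midpoint of two vertices, possibly equal. By
Lemma~\ref{lem:EL}(b), $m_t+iru_t$ does not depend on $t$. So these
$n+1$ midpoints are distinct and lie on one circle. We check that this
is impossible.
\begin{itemize}
\item For types I and III, the $m_a$ with $a\in H$ are the midpoints of
the sides, and the circle is the incircle. If $R$ is the circumradius,
the midpoint of two vertices $h\le n/2$ steps apart is at distance
$R\cos(\pi h/n)$ from the centre. It lies on the incircle only for
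$h=1$.
\item For type II, the $m_a$ are one vertex and the midpoints of the two
adjacent sides. Their circle misses the other two vertices and the third
midpoint.
\item For type IV, the $m_a$ are the three vertices. Their circle misses
the midpoints of the sides.
\end{itemize}
Thus $e$ is reduced, and Steps 1--3 complete the proof.
\end{proof}


\section{The sharp isoperimetric inequality with time delay}
\label{sec:main}

Let $U\subset\T$ be an open set that contains a pattern, and let $C$ be
the largest value of a pattern in $U$. We call the patterns in $U$ of
value $C$ \emph{optimal}. They all have the same number $n$ of points
and the same $|\kappa|$. Four pairwise far points require
$\tau<\frac14$, while type III requires $\tau>\frac14$. So the optimal
patterns all have the same type, unless $C=c_3$ and both types I and II
occur. We call this last case \emph{exceptional}.

\begin{theorem}[Isoperimetric inequality with time delay]
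\label{thm:main}
Every $U$-loop satisfies
\begin{equation}
\label{eq:main}
\bigl|\Ar^\tau[q]\bigr|\le C\,\Len[q]^2 ,
\end{equation}
and some nonconstant Lipschitz $U$-loop gives equality. Any nonconstant
$U$-loop $q$ that gives equality has the following properties.
\begin{enumerate}
\item[(a)] Up to a null set, its nonzero velocities have exactly $n$
directions. These are equally spaced, and $q$ covers the length
$\Len[q]/n$ in each of them.
\item[(b)] It satisfies \eqref{eq:FL} almost everywhere.
\item[(c)] Outside the exceptional case, it runs once around a regular
$n$-gon.
\end{enumerate}
If all optimal patterns are of type I, a nonconstant $U$-loop gives
equality if and only if it runs once around a regular $n$-gon and rests
for a time at least $\tau$ at every vertex.
\end{theorem}

\begin{proof}
On a generic subset of $U$ the ratio $A/L^2$ attains its maximum. If the
maximum is positive, it is attained at a reduced configuration, by
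Lemma~\ref{lem:EL}(b). It is then at most $C$, by
Theorem~\ref{thm:class}. Lemma~\ref{lem:reduction}(b) and a reflection
now give \eqref{eq:main}. Lemma~\ref{lem:reduction}(a), applied to a
regular configuration on an optimal pattern, gives a loop with equality.

Let $q$ give equality, with $\Ar^\tau[q]>0$. Every configuration
obtained from $q$ by Lemma~\ref{lem:reduction}(b) is maximal.
Transferring weight between two points with the same direction is a null
variation. So Theorem~\ref{thm:class} has the following consequence.
\begin{quote}
$(*)$ In any such configuration, choose one point for each direction
that occurs, and give it the total weight of that direction. The result
is a regular configuration on an optimal pattern.
\end{quote}

(a) Suppose that $n+1$ disjoint Borel sets of directions were each taken
on a set of times of positive measure. The corresponding partition would
give a configuration with more than $n$ directions, contrary to $(*)$.
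So, after removal of a null set from $E$, the function $u$ takes
finitely many values. Applying $(*)$ to the partition by these values
proves (a).

Let $E_0,\dots,E_{n-1}$ be the sets on which $u$ takes its $n$ values,
listed counterclockwise. Removing another null set, we may assume that
every point of $E_h$ is a density point of $E_h$. By refining the
partition, we can make the configuration contain points from finitely
many prescribed subsets of $E$ of positive measure.

(b) If \eqref{eq:FL} fails on a set of positive measure, there are
$h\ne h'$ and $t\in E_h$ with $t+\tau\in E_{h'}$. Fix a point
$t'\ne t\pm\tau$ in a third set $E_{h''}$. We can obtain a configuration
with points $a,a'\in E_h$, $b\in E_{h'}$ and $c\in E_{h''}$, arbitrarily
close to $t$, $t+\tau$ and $t'$ respectively, such that
$b-a>\tau>b-a'$. Since $B$ jumps at $\tau$ and is continuous at $t-t'$,
we get $\omega(a,b,c)\ne\omega(a',b,c)$. But by $(*)$ both numbers equal
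$\pm|\kappa|$, with the sign given by the cyclic order of the three
directions. This is a contradiction.

(c) Choose any points $t_h\in E_h$, for $0\le h<n$. By $(*)$ there are
points $t_h'\in E_h$, arbitrarily close to them, that form an optimal
pattern and carry a regular configuration. Their cyclic order is
positive if $\kappa>0$ and negative if $\kappa<0$. Outside the
exceptional case, $t_0,\dots,t_{n-1}$ therefore have the same cyclic
order for every choice. So the sets $E_h$ lie in nonoverlapping arcs
arranged in that order. Together with (a), this proves (c).

If the optimal patterns are of type I, the points $t'_h$ are pairwise
far. Then the sets $E_h$ are at distance at least $\tau$ from each
other, which gives the rests. Conversely, let $q$ describe a regular
$n$-gon with such rests. While $q(t)$ moves along a side, $q(t-\tau)$
lies on the same side. Hence
$q(t-\tau)\times\dot q(t)=q(t)\times\dot q(t)$ almost everywhere, and
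$|\Ar^\tau[q]|=c_n\Len[q]^2$.
\end{proof}

\begin{corollary}[Solution of Problem~\ref{pb:interval}]
\label{cor:interval}
Let $N=\lceil T/\tau\rceil$ and $n=\max\{N,3\}$. The minimum in
Problem~\ref{pb:interval} is
\[
2\sqrt{l\,n\tan(\pi/n)},
\]
and it is attained by a Lipschitz curve. If $N\ge4$, the solutions are
exactly the motions that start at a vertex of a regular $N$-gon of area
$l$, run once around it counterclockwise, and rest for at least $\tau$
at each of the other vertices. If $N=2$, every solution runs once
clockwise around an equilateral triangle.
\end{corollary}

\begin{proof}
Take $U=(0,T)$ with $T+\tau<\frac12$. It contains $h$ pairwise far
points exactly when $(h-1)\tau<T$, that is, when $h\le N$. It contains a
pattern of type II, because $T>\tau$. It contains none of type III or
IV, because one gap is always longer than $\tau$. Thus $C=c_n$, and only
$N=3$ is exceptional. Now apply Theorem~\ref{thm:main}; the sense of
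rotation is the sign of $\kappa$. For $N\ge4$ the starting point is a
vertex, since $T\le N\tau$ leaves no room for $N$ rests inside $(0,T)$.
\end{proof}

\begin{corollary}[Solution of Problem~\ref{pb:periodic}]
\label{cor:periodic}
The minimum in Problem~\ref{pb:periodic} is $\sqrt{l/C}$, and it is
attained by a Lipschitz curve. The constant $C$ and the curve described
by every solution are as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|l}
\text{delay}&C&\text{solutions}\\ \hline
\frac1{n+1}\le\tau<\frac1n,\ \ n\ge4&\frac1{4n}\cot\frac\pi n&
\text{regular $n$-gon, counterclockwise}\\
\tau=\frac14&\frac{\sqrt3}{36}&
\text{three equally spaced directions (exceptional case)}\\
\frac14<\tau\le\frac13&\frac1{16}&\text{square, clockwise}\\
\frac13<\tau\le\frac12&\frac{\sqrt3}{18}&
\text{equilateral triangle, clockwise}
\end{array}
\]
In particular, $\Len[q]^2\ge6\sqrt3\,|\Ar^\tau[q]|$ for every periodic
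curve and every delay.
\end{corollary}

\begin{proof}
In $\T$, type I with $n$ points occurs exactly when $n\tau<1$. Type II
occurs exactly when $\tau<\frac12$, type III when
$\frac14<\tau<\frac12$, and type IV when $\tau>\frac13$. Compare their
values and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The same constants are sharp for curves $q=(q^1,\dots,q^d)$ in
$\mathbb C^d$ and the delayed symplectic area $\sum_j\Ar^\tau[q^j]$.
Indeed, $\sum_j\Len[q^j]^2\le\Len[q]^2$ by Minkowski's inequality.
\end{remark}


\section{Illustrative examples}
\label{sec:ex}

The first two examples concern the shape of the solutions. The last two
are applications of Theorem~\ref{thm:main}.

\begin{example}[The circle]
For periodic curves with nonvanishing velocity, the Euler--Lagrange
equation of the Lagrangian in Remark~\ref{rem:FL} is
\[
\frac{\dot q(t)}{|\dot q(t)|}
-\frac{i\lambda}2\bigl(q(t-\tau)+q(t+\tau)\bigr)=\text{const}.
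\]
For $0<\tau<\frac14$ the circle $q(t)=e^{2\pi it}$ satisfies it, with
$\lambda=1/\cos2\pi\tau$. It violates \eqref{eq:FL}, and its ratio
$\Ar^\tau/\Len^2$ is $\cos(2\pi\tau)/(4\pi)$. For $\tau=\frac15$ this is
about $0.0246$, while a square with rests attains $0.0625$.
\end{example}

\begin{example}[The exceptional case]
In Problem~\ref{pb:interval} let $T=3\tau$. Consider the instants
$a=0.2\tau$, $x=0.8\tau$, $b=1.4\tau$ and $c=2.8\tau$. With
$\zeta=e^{2\pi i/3}$ and $0\le s\le1$, put
\[
e_a=1,\qquad e_x=s\zeta^2,\qquad e_b=\zeta,\qquad e_c=(1-s)\zeta^2 .
\]
Then $L=3$, and \eqref{eq:base} with $o=c$ gives
$A=\frac12e_a\times e_b=c_3L^2$ for every $s$. By
Lemma~\ref{lem:reduction}(a) we obtain a family of solutions. It passes
from a counterclockwise triangle, through crossed quadrilaterals, to a
clockwise triangle. So the exception in Theorem~\ref{thm:main}(c) is
needed.
\end{example}

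\begin{example}[Dido's problem with time delay]
In Problem~\ref{pb:interval} leave the endpoint $z=q(T)$ free, and let
$N=\lceil T/\tau\rceil$. Rescale time so that $T+\tau<\frac12$. Put
$q=z$ on $[T,\frac12]$, and $q(t+\frac12)=z-q(t)$ for
$0\le t\le\frac12$. This gives a $U$-loop for
$U=(0,T)\cup(\frac12,\frac12+T)$, with twice the length and twice the
delayed area. The optimal patterns in $U$ are of type I with $2N$
points. Hence the original curve satisfies
\[
\bigl|\Ar^\tau[q]\bigr|\le\frac1{4N}\cot\frac\pi{2N}\;\Len[q]^2 .
\]
Equality holds for half of a regular $2N$-gon, described with rests of
at least $\tau$ between its sides. This curve replaces Dido's
semicircle.
\end{example}

\begin{example}[The Betke--Weil inequality]
Let $D$ be a plane convex domain with perimeter $P$ and support function
$h_D$. Let $\sigma$ be its length measure on the circle of outer
normals, and let $\sigma^*$ be the sum of $\sigma$ and its antipodal
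image. Choose a map $\nu$ from $\T$ to that circle which turns
monotonically once counterclockwise, satisfies
$\nu(t+\frac12)=-\nu(t)$, and carries $2P\,dt$ to $\sigma^*$. With a
suitable initial point, the equation
\[
\dot q(t)=2P\,\frac{d\sigma}{d\sigma^*}\bigl(\nu(t)\bigr)\;i\nu(t)
\]
defines a Lipschitz parametrization of $\partial D$ for which $\nu(t)$
is an outer normal at $q(t)$. Then
$q(t-\frac12)\times i\nu(t)=-h_D(-\nu(t))$, and so
\[
\Ar^{1/2}[q]=-\frac12\int h_D(-\nu)\,d\sigma(\nu)=-V(D,-D).
\]
Corollary~\ref{cor:periodic} gives $P^2\ge6\sqrt3\,V(D,-D)$, with
equality only for equilateral triangles. This recovers the inequality of
\cite{BW} and the equality case established in \cite{BBBH}.
\end{example}


\end{document}
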